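# When the Number of Local Maxima Is Fixed, Tests Are Short, and Data Are Independent, Then We Can Sample the Maxima with Subpolynomially Many Queries on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosheleva, Ceberio, and Kreinovich showed that local maxima become computable once their number is known. We ask whether a known number also makes them cheap to find. Consider a function on $N$ points that depends on independent random data. Assume that the number of local maxima is the same for all possible data, and that local maximality of each point can be tested by reading at most $w$ data items, in an order common to all tests. We prove that an exactly uniformly distributed local maximum can be produced with $w\cdot 2^{O(\sqrt{\log N\log(2w+1)})}$ queries on average. This is $N^{o(1)}$ whenever $w=N^{o(1)}$. For binary data and $w=O(\log N)$, no common order is needed. The square root is optimal: some instances with $w=O(\sqrt{\log N})$ require $2^{\Omega(\sqrt{\log N}/\log\log N)}$ queries. If the number is only constant up to a relative error $N^{-\Omega(1)}$, then $N^{\Omega(1)}$ queries may be needed, even for $w=O(\log N)$.

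## 1 The Cost of Locating Local Maxima: Formulation of the Problem

**Need to go beyond computability.** According to [10], the local maxima of a computable function on a computable compact set can be located if we are told how many there are. This is an instance of computing with discrete advice [16]. The algorithm in [10] is an exhaustive search, with no bound on its cost.

In applications, the function is obtained from measurements, and measurements are the expensive part. So we would like to know whether a known count lets us skip most of them.

Listing all the maxima may require all the data, since each data item may determine the position of its own maximum. We therefore ask for a *uniformly random* local maximum. By repeating such an algorithm, we can estimate averages over all the maxima, or reach any class of maxima that is not too rare.

**What was known.** For general local search on $N$ points, $N^{\Omega(1)}$ function values may be needed [1]. Now suppose that there are always exactly $m$ local maxima, and that testing a point takes $w$ queries. There are three standard methods.

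- Testing random points takes $wN/m$ queries on average.
- For binary data, we can pick a maximum for random imaginary data and test it on the real data. This takes at most $w2^w$ queries on average.
- The certificate argument (cf. [3]) finds all the maxima with $mw^2$ queries.

For $m\approx\sqrt N$ and $w\approx\log N$, each of these bounds is a power of $N$.

Polynomial bounds for independent data are known in two neighboring situations. The first is that of almost unique solutions, which goes back to Rudich [13] and to Kahn, Saks, and Smyth [9]; see [4, Lemma 16] for a recent version. The second concerns the partition bound of Jain and Klauck [8], whose main constraint says that a weighted count of certificates is constant. Harsha, Jain, and Radhakrishnan [7] converted such weights into efficient algorithms for *Boolean functions*. Neither result covers search problems with many solutions.

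**Natural question and what we do in this paper.** Does a constant count help even when it is large? We show that, for short tests and independent data, it does: the average number of queries is smaller than every power of $N$. We also determine the optimal exponent up to lower-order factors, and we show that an almost constant count is not enough.

## 2 Data, Tests, and Samplers: Definitions

**Data.** The data form a string $x=(x_1,\dots,x_n)\in\Sigma^n$, where $\Sigma$ is a finite set with at least two elements. A *query* reveals one $x_v$. We count only queries, not the computations between them. Logarithms are binary.

**What is a test.** A *test of length $w$* is a decision tree that reads at most $w\ge1$ different coordinates and then accepts or rejects. It is *ordered* if, on every input, it reads coordinates in increasing order of their indices.

A *non-adaptive* test, which always reads the same coordinates, can be taken to be ordered. Ordered tests also include multi-stage procedures in which each stage has its own table of data, and earlier answers select the entries to be read.

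**What is a landscape.** A *landscape* consists of:

- a known graph with $N\ge2$ points;
- for each $x\in\Sigma^n$, a real function $f_x$ on these points;
- for each point $t$, a test of length $w$ that accepts $x$ exactly when $t$ is a local maximum, i.e., when $f_x(t)\ge f_x(t')$ for all neighbors $t'$.

For example, if each value $f_x(t)$ depends on $k$ fixed coordinates and each point has at most $d$ neighbors, then there are non-adaptive tests with $w=(d+1)k$.

We write $M(x)$ for the number of local maxima of $f_x$. The count is *fixed* if $M(x)=m$ for **all** $x\in\Sigma^n$.

**What is a sampler.** A *sampler* is a randomized algorithm that, for every $x$, stops with probability 1 and returns each local maximum of $f_x$ with probability exactly $1/M(x)$.

Let $\mu=\mu_1\times\dots\times\mu_n$ be a product distribution known to the algorithm. The *average cost* is the expected number of queries when $x$ is drawn from $\mu$. Thus, correctness is required for all data, and only the cost is averaged.

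## 3 Main Results

Let us denote
$$B(L,w)=3w\cdot 8^{\sqrt{L\log(2w+1)}}.$$

**Proposition 1.** *Consider a landscape with $N$ points, tests of length $w$, and a fixed count $m$. For every product distribution, there is a sampler whose average cost is at most:*

- *$B(\log N,\,w)$, if the tests are ordered;*
- *$B(\log m+w\log|\Sigma|,\,w)$, for arbitrary tests.*

*Comment 1.* The first bound depends on neither $n$, $m$, nor $|\Sigma|$. The second does not depend on $N$. For binary data and $w=O(\log m)$, the second bound is $m^{o(1)}$, compared with $mw^2$ for the certificate argument.

*Comment 2.* The proof uses only the fact that exactly $m$ tests accept. So it also applies to hash functions built from a random table $x$. Suppose that a function on $\ell$-bit inputs is evaluated by an ordered procedure that reads at most $w$ entries of $x$. Suppose also that, for every $x$, all values in its range set have equally many preimages. Then a uniformly random preimage of any given value can be found with $B(\ell,w)$ queries on average.

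For $w=\mathrm{poly}(\ell)$, this is $2^{O(\sqrt{\ell\log\ell})}$, so no such function is exponentially hard to invert. The case of a single preimage is Rudich's question about one-way permutations [9, 13].

The next result allows several possible counts. In the setting of [10], two possible counts already destroy computability. Here, the extra cost is polynomial in their number.

**Proposition 2.** *If the tests are ordered and $M(x)$ takes at most $s$ values on $\Sigma^n$, then, for every product distribution, there is a sampler with average cost at most $2(s-1)^2w^3+B(\log N,w)$.*

The two remaining results are lower bounds. In both, the graph is a complete binary tree, the data are uniformly random bits, and the tests are non-adaptive. The root is always a local maximum, and the hard task is to find any other one.

**Proposition 3.** *For infinitely many $N$, there is a landscape with a fixed count and with $w=O(\sqrt{\log N})$ on which every sampler has average cost*
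$$2^{\Omega(\sqrt{\log N}/\log\log N)}.$$

*Comment 3.* By Propositions 1 and 3, the largest optimal average cost over landscapes with a fixed count and ordered tests of polylogarithmic length is
$$2^{(\log N)^{1/2+o(1)}}.$$
The example is a balanced hash function, so Comment 2 is sharp in the same sense.

**Proposition 4.** *For every sufficiently large power of two $n$, there is a landscape with $N<8n^{11}$ points and $w=8\log n$ such that:*

- *for all $x$, we have $|M(x)-1-4n^3|\le4n^2$;*
- *every sampler has average cost $\Omega(n)$, even if it is told the value $M(x)$ for the actual data.*

*Comment 4.* So, neither an almost constant count nor the exact count for the actual data can replace a fixed count. Also, $M$ takes $O(n^2)$ values in this example, so a polynomial dependence on $s$ in Proposition 2 is unavoidable.

*Comment 5.* We do not know whether a subpolynomial bound holds for worst-case or dependent data.

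## 4 Proof of Proposition 1

**Reduction to ordered tests.** We prove the following statement. Suppose that we have at most $2^L$ ordered tests of length $w$, with acceptance indicators $P_t$, and that
$$\sum_t P_t(x)=m>0\quad\text{for all }x.\tag{1}$$
Then we can return each index $t$ with probability $P_t(x)/m$, at average cost at most $B(L,w)$.

This gives the first bound directly. For the second bound, replace each test by its accepting leaves. Each leaf is a non-adaptive test of length at most $w$, and (1) still holds. Each leaf accepts at least a fraction $|\Sigma|^{-w}$ of all strings. By averaging (1), we see that there are at most $m|\Sigma|^w$ leaves. A uniformly random accepting leaf gives a uniformly random accepting test.

**Main idea.** We draw imaginary data $y$ from $\mu$, which costs no queries. Then we construct a flow that carries $m$ units of mass to the true solutions, one unit to each. Equality (1) makes the flow conserved, and the flow at each node can be computed with few queries. The algorithm follows the flow at random.

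Two ingredients have classical relatives. Separating frequently used coordinates from rarely used ones is the basic step of the container method [2, 14]. Following chains of canceling terms is the involution principle of Garsia and Milne [5].

We use the parameters
$$\lambda=\sqrt{2L\log(2w+1)},\qquad q=2^{\lambda+1},\qquad j=\lfloor L/\lambda\rfloor,\qquad K=(2w+1)^j.$$
Note that $K^2\le2^\lambda$.

**Construction of the flow.** Fix $x$ and $y$. The construction has steps $v=1,\dots,n$. The algorithm will compute only small parts of it.

Before step $v$, a *branch of test $t$* is a triple $(t,z,\sigma)$ with $z\in\Sigma^{v-1}$ and $\sigma=\pm1$. The branch *asks for $v$* if test $t$ reads coordinate $v$ on inputs beginning with $z$. Since the test is ordered, this is determined by $z$. If the branch does not ask for $v$, then $P_t$ does not depend on coordinate $v$ on these inputs.

Branches are kept in multisets $G_U$, called *bundles*, indexed by sets $U\subseteq\{1,\dots,n\}$. Initially there is only $G_\emptyset$, which contains one branch $(t,\text{empty string},+1)$ for each test. At step $v$, we treat each previously created bundle $G_U$ as follows.

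- If more than $|G_U|/q$ of its branches ask for $v$, the step is *heavy* for $G_U$. We append $x_v$ to all strings in $G_U$.
- Otherwise, the step is *light*, and we append $y_v$ to all strings in $G_U$. If some branch asks for $v$, we also create a *child* bundle $G_{U\cup\{v\}}$. For each asking branch $(t,z,\sigma)$, the child contains
$$(t,\,zx_v,\,\sigma)\quad\text{and}\quad(t,\,zy_v,\,-\sigma).$$

The size of a bundle never changes. A child is smaller than its parent by a factor of at least $q/2=2^\lambda$. Hence $|U|\le j$ for every bundle.

After step $n$, define
$$a(t,U)=\sum_{(t,z,\sigma)\in G_U}\sigma P_t(z).$$

**Lemma 1.** *For all $x$ and $y$:*

1. *$\sum_U a(t,U)=P_t(x)$ for every $t$;*
2. *$\sum_t a(t,U)=0$ for every $U\ne\emptyset$;*
3. *$\sum_t a(t,\emptyset)=m$, and all $a(t,\emptyset)$ are non-negative.*

*Proof.* For part 1, after step $v$, consider the sum of the terms $\sigma P_t(zx_{v+1}\dots x_n)$ over all branches of $t$ in all bundles. Initially it equals $P_t(x)$. Heavy steps and non-asking branches do not change it. For an asking branch at a light step, put $u=x_{v+1}\dots x_n$. Its term $\sigma P_t(zx_vu)$ is replaced by
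$$\sigma P_t(zy_vu)+\sigma P_t(zx_vu)-\sigma P_t(zy_vu),$$
which has the same value.

For parts 2 and 3, after step $v$, associate with each bundle the function
$$\Phi_U(u)=\sum_{(t,z,\sigma)\in G_U}\sigma P_t(zu),\qquad u\in\Sigma^{n-v}.$$
By (1), $\Phi_\emptyset$ is initially the constant $m$. Appending the same symbol to all strings preserves a constant function.

A new child has the function $\Phi_U(x_vu)-\Phi_U(y_vu)$, where $\Phi_U$ is the parent's function before the step. Indeed, the non-asking branches cancel in this difference. By induction, $\Phi_U$ is constant, so the child's function is 0. Finally, all signs in $G_\emptyset$ are positive. ∎

**Lemma 2.** *For each $t$, at most $K(wq+1)$ queries suffice to compute completely all the bundles that contain a branch of $t$.*

*Proof.* A branch asks at most $w$ times, so it creates at most $2w$ branches in child bundles. Thus $t$ has at most $\sum_{i\le j}(2w)^i\le K$ branches, and they lie in at most $K$ bundles. The parent of each such bundle also contains a branch of $t$.

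Once its parent is known, a bundle needs one query for its creation and one query for each heavy step. Its branches ask at most $w|G_U|$ times in total, so it has fewer than $wq$ heavy steps. Computing a bundle also reveals which of its children contain branches of $t$. Starting from $G_\emptyset$, we therefore obtain all the required bundles. ∎

**Lemma 3.** *If $x$ and $y$ are drawn independently from $\mu$, then*
$$\mathbb E\sum_{t,U}|a(t,U)|\le Km.$$

*Proof.* For fixed sets $C\subseteq U\subseteq\{1,\dots,n\}$, define a string $z=z^{U,C}$ as follows.

- For $v\in U$, put $z_v=y_v$ if $v\in C$, and $z_v=x_v$ otherwise.
- For $v\notin U$, put $z_v=x_v$ if the bundle $G_{U\cap\{1,\dots,v-1\}}$ exists and step $v$ is heavy for it. Otherwise, put $z_v=y_v$.

The choice between $x_v$ and $y_v$ depends only on the first $v-1$ coordinates of $x$ and $y$. Conditionally on these coordinates, $z_v$ has distribution $\mu_v$. Hence $z^{U,C}$ has distribution $\mu$.

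A final branch of $t$ in $G_U$ is determined by the set $C\subseteq U$ of creation steps at which it received $y_v$. Its string is $z^{U,C}$, and on this string test $t$ reads all the coordinates in $U$.

Let $S_t(z)$ be the set of coordinates read by test $t$ on $z$. Then the expectation in question is at most
$$\sum_t\sum_{|U|\le j}\sum_{C\subseteq U}\Pr_{z\sim\mu}\big[P_t(z)=1,\ U\subseteq S_t(z)\big]
\;\le\;\sum_t\mathbb E[P_t]\sum_{i\le j}2^i\binom wi\;\le\;mK.\qquad∎$$

**Our algorithm: a description.** Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, and put
$$I_t=\sum_Ua^+(t,U),\qquad J_U=\sum_ta^+(t,U).$$
By Lemma 1, we have $J_\emptyset=m$,
$$I_t=P_t(x)+\sum_Ua^-(t,U),\qquad\text{and}\qquad J_U=\sum_ta^-(t,U)\ \text{ for }U\ne\emptyset.\tag{2}$$

We draw $y$, compute $G_\emptyset$, and start a random walk at $U=\emptyset$.

- From a bundle $U$, move to test $t$ with probability $a^+(t,U)/J_U$.
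- At a test $t$, compute all the bundles containing a branch of $t$. With probability $P_t(x)/I_t$, stop and return $t$. With probability $a^-(t,U)/I_t$, move to bundle $U$.

The denominators are positive at every node that the walk can reach. By (2), the probabilities at each test add up to 1.

**Let us prove that the algorithm stops and is correct.** Fix $x$ and $y$, and let $\Pi$ be the matrix of transition probabilities. Define a row vector $\rho$ by $\rho(t)=I_t/m$ and $\rho(U)=J_U/m$. Formulas (2) and part 3 of Lemma 1 give
$$\rho=\delta_\emptyset+\rho\Pi,$$
where $\delta_\emptyset$ is the unit mass at the starting node.

Iterating this equality gives $\sum_{i\ge0}\delta_\emptyset\Pi^i\le\rho$. In other words, the expected number of visits to each node is at most its $\rho$-value. In particular, the walk stops with probability 1.

The probability of stopping at $t$ is at most $(I_t/m)\cdot(P_t(x)/I_t)=P_t(x)/m$. These upper bounds add up to 1, so each of them is an equality.

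**Let us now bound the cost.** For fixed $x$ and $y$, the expected number of visits to tests is at most $\sum_tI_t/m$. By Lemma 3, the average of this quantity is at most $K$.

By Lemma 2, each visit costs at most $K(wq+1)$ queries. This includes the queries for $G_\emptyset$ and for the next bundle. So the average cost is at most
$$K^2(wq+1)\le2^\lambda(2w\cdot2^\lambda+1)\le3w\cdot4^\lambda\le B(L,w).$$
The proposition is proven.

## 5 Proof of Proposition 2

We first query enough coordinates to make the count constant. This step adapts the argument of Midrijanis [11]. We use the theorem of Nisan and Szegedy [12]: if a Boolean function has degree $d$ as a real polynomial, then at each input at most $2d^2$ single-bit changes alter its value.

Fix a symbol $0\in\Sigma$. Each function on $\Sigma^n$ has a unique expansion $\sum_SM_S$, where $M_S$ depends only on the coordinates in $S$ and vanishes if one of them is 0. The function $M$ is a sum of functions of at most $w$ coordinates each, one for each accepting leaf. So $M_S=0$ for $|S|>w$. The same holds after any coordinates are fixed.

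While $M$, restricted by the answers so far, is not constant, choose a largest set $S$ with $M_S\ne0$ in its expansion, and query $S$. By maximality, the component $M_S$ is unchanged under every assignment to the other free coordinates. Hence the actual string $x$ can be modified within $S$ so that $M$ changes.

After $r$ rounds, we have $r$ such modifications, on disjoint sets. For $b\in\{0,1\}^r$, let $g(b)$ be the value of $M$ after we apply the modifications selected by $b$. This function has degree at most $w$. Put
$$h(b)=\prod_{c\ne M(x)}\frac{g(b)-c}{M(x)-c},$$
where $c$ runs over the other values of $M$.

The function $h$ is Boolean and has degree at most $(s-1)w$. It equals 1 at the origin and 0 at each unit vector. Thus $r\le2(s-1)^2w^2$, and we have used at most $2(s-1)^2w^3$ queries.

The unread coordinates are still independent, the restricted tests are still ordered, and the count is now fixed. Proposition 1 completes the proof.

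## 6 Proof of Proposition 3

**From tests to local maxima.** Suppose that we have a family of non-adaptive tests, indexed by a set $T$ whose size is a power of two and at least 4. Identify $T$ with the leaves of a complete binary tree, so that $N=2|T|-1$.

Give the value 1 to each leaf whose test accepts. Give every other point its negated depth as its value. The local maxima are then exactly the root and the accepting leaves.

If some test accepts, a sampler returns an accepting leaf with probability at least $1/2$. Stop the sampler once it exceeds four times its average cost. By Markov's inequality, it still finds an accepting leaf with probability at least $1/4$. So it is enough to show that cheap algorithms rarely find one.

**Lemma 4.** *Let the data be uniformly random bits, and let each test $t$ read a fixed set $S_t$ of exactly $w$ coordinates. Let $0<d<w$. Assume that:*

- *every set of at most $A$ coordinates contains at least $w-d$ elements of $S_t$ for at most $R$ tests $t$;*
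- *after any $w-d$ coordinates in $S_t$ are fixed, test $t$ accepts with probability at most $p$.*

*Then an algorithm with at most $A-w$ queries finds an accepting test with probability at most $pR$.*

*Proof.* We may assume that the algorithm is deterministic and finishes by reading $S_t$ for its output $t$. Let $E_t$ be the event that it reads at least $w-d$ coordinates of $S_t$.

At the first moment when $E_t$ occurs, exactly $d$ coordinates of $S_t$ are unread, and they are uniform given the history. Thus $\Pr[E_t\text{ and }t\text{ accepts}]\le p\Pr[E_t]$. Now sum over $t$, and use $\sum_t\Pr[E_t]\le R$. ∎

**The construction.** As in the search problem of Yamakawa and Zhandry [15], the blocks of a folded Reed–Solomon codeword serve as addresses in a random table. The additional ingredient is a set of parity equations whose number of solutions is the same for every table.

For a large integer $\kappa$, put
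$$r=\lceil20\kappa\log\kappa\rceil,\quad k=1000r,\quad e=4\kappa,\quad b=20e,\quad D=0.6\,kb.$$
Let $Q$ be the power of two with $kb<Q\le2kb$, and let $\gamma$ generate the multiplicative group of $\mathbb F_Q$.

Let $T$ be the set of polynomials over $\mathbb F_Q$ of degree less than $D$. For $0\le i<k$, define the $i$-th block of $t\in T$ by
$$\pi_i(t)=\big(t(\gamma^{ib}),t(\gamma^{ib+1}),\dots,t(\gamma^{ib+b-1})\big).$$
The data consist of one bit $x(i,a)$ for each $i$ and each $a\in\mathbb F_Q^b$.

Choose $h_0,\dots,h_{k-1}\in\mathbb F_2^r$ so that
$$\Big|\frac1k\sum_i(-1)^{\langle\beta,h_i\rangle}\Big|\le\frac1{20}\quad\text{for all }\beta\ne0.\tag{3}$$
By Hoeffding's inequality, a random choice fails with probability at most $2^{r+1}\exp(-k/800)<1$.

Fix a non-zero $\mathbb F_2$-linear map from $\mathbb F_Q$ to $\mathbb F_2$. Let $g(t)\in\mathbb F_2^r$ be obtained by applying this map to the $r$ lowest coefficients of $t$. Test $t$ accepts if $F_x(t)=0$, where
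$$F_x(t)=g(t)+\sum_ix(i,\pi_i(t))\,h_i.$$
These tests are non-adaptive, with $w=k$.

**Let us prove that the count is fixed.** Take $\beta\ne0$. By (3), at most $0.525k$ indices $i$ satisfy $\langle\beta,h_i\rangle=1$. Let $Z$ be the monic polynomial whose roots are the evaluation points of these blocks.

Since $Z(0)\ne0$, the polynomial $Z$ is invertible modulo $X^r$. So there is a polynomial $u$ of degree less than $r$ for which $c=Zu$ satisfies $\langle\beta,g(c)\rangle=1$. We have $\deg c<0.525kb+r\le D$, so $c\in T$.

Adding $c$ to $t$ preserves every address that occurs in $\langle\beta,F_x(t)\rangle$, and it flips $\langle\beta,g(t)\rangle$. Therefore, for every $x$,
$$\sum_t(-1)^{\langle\beta,F_x(t)\rangle}=0.$$
This holds for all $\beta\ne0$. By Fourier inversion, $F_x$ takes each value exactly $|T|/2^r$ times.

**Let us verify the first condition of Lemma 4.** We take $A=2^\kappa$, $d=0.1k$, and $R=Q^e$. The required bound is a case of the list-recovery theorem of Guruswami and Rudra [6]. We give their argument with our parameters.

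Fix at most $2^\kappa$ addresses $(i,a)$. Each address gives fewer than $b$ points
$$(\gamma^{ib+l},a_l,\dots,a_{l+e-1})\in\mathbb F_Q^{e+1},\qquad0\le l\le b-e.$$
We seek a non-zero polynomial $W(X,Y_1,\dots,Y_e)$ that vanishes with multiplicity $b$ at all these points. We require its degree, with weights $(1,D,\dots,D)$, to be at most $\Delta=0.8kb^2$.

The number of coefficients is at least $\Delta^{e+1}/((e+1)!\,D^e)$. The number of linear conditions is at most $2^\kappa b\,(b+e)^{e+1}/(e+1)!$. The first number is larger, because $\Delta/(D(b+e))>5/4$, $(5/4)^e>2^\kappa$, and $D>b$. So $W$ exists.

Suppose that at least $0.9k$ addresses of $t$ belong to our set. Then the polynomial
$$W\big(X,t(X),t(\gamma X),\dots,t(\gamma^{e-1}X)\big)$$
has degree at most $\Delta$. It has at least $0.9k(b-e+1)b>\Delta$ zeros, counted with multiplicity. Hence it is identically zero.

The polynomial $E=X^{Q-1}-\gamma$ is irreducible, and $t(\gamma X)\equiv t(X)^Q$ modulo $E$. Divide $W$ by the largest power of $E$ that divides it, and reduce modulo $E$. The result is a non-zero polynomial over the field $\mathbb F_Q[X]/(E)$, whose degree in each $Y_l$ is at most $\Delta/D<Q$.

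Substituting $Y_l=Y^{Q^{l-1}}$ gives a non-zero polynomial of degree less than $Q^e$. The polynomials $t$ under consideration are distinct roots of it, so there are at most $Q^e$ of them.

**Let us verify the second condition.** Take any $0.1k$ of the vectors $h_i$. Let $V$ be the space of all $\beta$ orthogonal to them. Averaging the characters over $V$ and using (3), we get
$$0.1\le\Pr_i[h_i\perp V]\le2^{-\dim V}+\frac1{20}.$$
Thus $\dim V\le4$, and the chosen vectors have rank at least $r-4$. So we can take $p=2^{4-r}$.

**Conclusion.** For large $\kappa$, we have $Q\le\kappa^3$, and hence $pR\le16\kappa^{-8\kappa}$. By Lemma 4, every sampler has average cost $\Omega(2^\kappa)$.

Finally, $\log N=\Theta(D\log Q)=\Theta(\kappa^2\log^2\kappa)$. Therefore $\kappa=\Theta(\sqrt{\log N}/\log\log N)$ and $w=O(\sqrt{\log N})$. The proposition is proven.

## 7 Proof of Proposition 4

Put $w=8\log n$ and $m=4n^3$. Choose $2^wm=4n^{11}$ tests independently. Each test checks that a uniformly random set of $w$ coordinates carries a uniformly random prescribed pattern.

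**The count is almost constant.** For a fixed $x$, the number of accepting tests is binomial with mean $m$. By Chernoff's inequality, it deviates from $m$ by more than $m/n$ with probability at most $2\exp(-4n/3)$. So, with probability tending to 1, no such deviation occurs for any of the $2^n$ strings.

**Few tests can be half read.** Fix a set of at most $n/64$ coordinates. A random test has at least $w/2$ coordinates in this set with probability at most $2^w\cdot64^{-w/2}=2^{-2w}$.

The expected number of such tests is at most $m2^{-w}\le1$. Hence the probability that there are at least $n$ of them is at most $1/n!$. So, with probability tending to 1, each of the at most $2^n$ sets has fewer than $n$ such tests.

**Conclusion.** Fix a family with both properties, and turn it into a landscape as in Section 6. Then $N<8n^{11}$, and $M(x)$ satisfies the required estimate.

Apply Lemma 4 with $A=n/64$, $d=w/2$, $R=n$, and $p=2^{-w/2}=n^{-4}$. It shows that an algorithm with at most $n/64-w$ queries finds an accepting leaf with probability at most $n^{-3}$.

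The count $M(x)$ has at most $9n^2$ possible values. By a union bound over these values, an algorithm that is told $M(x)$ succeeds with probability at most $9/n$. For large $n$, this is less than $1/4$. So the average cost of every sampler is $\Omega(n)$, and the proposition is proven.

## References

1. D. Aldous, "Minimization algorithms and random walk on the $d$-cube," *Annals of Probability*, 1983, Vol. 11, pp. 403–413.
2. J. Balogh, R. Morris, and W. Samotij, "Independent sets in hypergraphs," *Journal of the American Mathematical Society*, 2015, Vol. 28, pp. 669–709.
3. M. Blum and R. Impagliazzo, "Generic oracles and oracle classes," *Proceedings of FOCS*, 1987, pp. 118–126.
4. N. Fleming, M. Göös, Z. Guan, O. Korten, D. Mitropolsky, T. Pitassi, A. Riazanov, D. Sokolov, T. Yang, and W. Yuan, *TFNP in the Random Oracle Model*, arXiv:2611.05308, 2026.
5. A. M. Garsia and S. C. Milne, "A Rogers–Ramanujan bijection," *Journal of Combinatorial Theory, Series A*, 1981, Vol. 31, pp. 289–339.
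6. V. Guruswami and A. Rudra, "Explicit codes achieving list decoding capacity: error-correction with optimal redundancy," *IEEE Transactions on Information Theory*, 2008, Vol. 54, pp. 135–150.
7. P. Harsha, R. Jain, and J. Radhakrishnan, *Partition Bound Is Quadratically Tight for Product Distributions*, arXiv:1512.01968, 2015.
8. R. Jain and H. Klauck, "The partition bound for classical communication complexity and query complexity," *Proceedings of CCC*, 2010, pp. 247–258.
9. J. Kahn, M. Saks, and C. Smyth, "The dual BKR inequality and Rudich's conjecture," *Combinatorics, Probability and Computing*, 2011, Vol. 20, pp. 257–266.
10. O. Kosheleva, M. Ceberio, and V. Kreinovich, *When We Know the Number of Local Maxima, Then We Can Compute All of Them*, Technical Report UTEP-CS-16-49, University of Texas at El Paso, 2016.
11. G. Midrijanis, *Exact Quantum Query Complexity for Total Boolean Functions*, arXiv:quant-ph/0403168, 2004.
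12. N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, 1994, Vol. 4, pp. 301–313.
13. S. Rudich, *Limits on the Provable Consequences of One-Way Functions*, PhD thesis, University of California, Berkeley, 1988.
14. D. Saxton and A. Thomason, "Hypergraph containers," *Inventiones Mathematicae*, 2015, Vol. 201, pp. 925–992.
15. T. Yamakawa and M. Zhandry, "Verifiable quantum advantage without structure," *Journal of the ACM*, 2024, Vol. 71, No. 3.
16. M. Ziegler, *Real Computation with Least Discrete Advice: A Complexity Theory of Nonuniform Computability*, arXiv:0811.3782, 2008.
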